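# High-Reliability Planning and Control of Battery Storage for Primary Frequency Control When the State of Charge Is Not Measured

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a battery energy storage system (BESS) that sells primary frequency control (PFC) but cannot measure its state of charge (SoC). Its controller has an energy meter and a voltage sensor, both with independent Gaussian errors. Frequency excursions are i.i.d. with bounded energy, and the mean recharging capability exceeds the mean energy imbalance. We find the exact exponential rate at which the least achievable regulation shortfall decays with the energy capacity, for every continuous nondecreasing voltage curve that is first concave and then convex. The rate is a clipped area between the curve and one target voltage. A controller with a single register and a fixed target attains it, and no estimator, probing scheme or recalibration schedule improves it. Without the concave–convex shape, the same controller attains at least half of the optimal rate. For a nonconstant concave–convex curve and a linear capital cost, the optimal capacity at high penalty rates is asymptotic to the logarithm of the penalty rate divided by this area. For a completely flat curve, it grows as the cube root of the penalty rate.

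## Nomenclature

| Symbol | Meaning |
|---|---|
| $E$ | energy capacity |
| $e_n$ | stored energy at the start of stage $n$ |
| $R_n,\ u_n$ | recharging budget and recharging decision |
| $x_n,\ \phi_n$ | requested change of stored energy and its shortfall |
| $h,\ v_n$ | open-circuit voltage curve and voltage reading |
| $\sigma,\ r$ | standard deviations of the metering and voltage errors |
| $\pi$ | target voltage |
| $c_e,\ c_p,\ \eta$ | electricity price, penalty rate and efficiency |

## I. Introduction

A BESS that provides PFC must absorb or deliver energy whenever the grid frequency leaves a dead band. It pays a penalty if it is too full or too empty to do so. Its owner must therefore decide how to recharge between excursions and how much capacity to buy.

Zhang, Zhao, Tang and Low [1] gave a theory of both decisions for i.i.d. excursions. They showed that the optimal control steers the SoC into a fixed range, as earlier heuristics had done [2], and that the operating cost is decreasing and convex in the capacity. Later work has treated fleets [3], cycle aging [4] and market rules [5], [6]. Large-deviation sizing rules have been derived for other storage applications [7], [8].

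These models treat the stored energy as known, but no sensor measures it. Integrating the current accumulates errors, which are corrected from the voltage [9] or by running the battery to a limit. The voltage says little where the open-circuit voltage (OCV) curve is flat, as it nearly is over much of the range of a lithium iron phosphate cell. The informative states then lie near the limits, where regulation is most likely to fail. Recharging thus determines both the risk that the BESS takes and what it can learn.

The result is a partially observed control problem whose state is a probability distribution. Related problems have been studied through infinite-dimensional dynamic programs, for inventory that is observed only at zero [10] and for risk-sensitive control [11]. Escape probabilities have been optimized under full observation [12].

The closest mathematical results concern filtering without control. Picard [13] analyzed a filter whose constant gain is the ratio of two noise levels. Pardoux and Zeitouni [14] showed that, for small observation noise, the tails of the conditional law are governed by an area under the observation function. Both the gain and the area reappear below. Our task is to find what a power-limited controller can achieve when it may move the state in order to observe it. To our knowledge, this has not been determined before.

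Assuming i.i.d. bounded excursions, sufficient mean recharging capability and independent Gaussian sensor errors, we obtain the following.

- We give a controller with a fixed target *voltage* whose shortfall is at most $e^{-\Theta^*E+o(E)}$, where $\Theta^*$ is an explicit functional of the OCV curve.
- We prove that no causal policy has a larger exponent if the curve is concave and then convex. This shape includes a flat middle with steep ends. For any continuous nondecreasing curve, no policy exceeds $2\Theta^*$, and the gap vanishes as the voltage noise tends to zero.
- For a linear capital cost and $c_p\to\infty$, the optimal capacity is $(1+o(1))\ln c_p/\Theta^*$ for a nonconstant concave–convex curve. For a constant curve, the least shortfall is of order $E^{-2}$ and the optimal capacity is of order $c_p^{1/3}$.

These results are asymptotic. They identify exponents and orders of growth, and leave the prefactors undetermined.

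Section II presents the model and Section III the optimization problem. Sections IV and V treat control and planning, Section VI gives examples, and Section VII concludes. The longer proofs are in the appendices.

## II. System Model

### A. System Timeline

As in [1], stage $n=0,1,\dots$ consists of a dead-band interval of length $I_n$ followed by one excursion. With power rating $P_{max}$, the BESS can change its stored energy by at most $R_n=P_{max}I_n$ during the interval.

The excursion then requests a change $x_n$. If its energy at the AC bus is $E_{PFC,n}$, then $x_n=\eta E_{PFC,n}$ for an over-excursion and $x_n=-E_{PFC,n}/\eta$ for an under-excursion.

**(A1)** The sequences $(R_n)$ and $(x_n)$ are i.i.d. and independent of each other. We have $|x_n|\le\bar x$, both signs of $x_n$ have positive probability, and $|\mathbb E x_n|<\mathbb E R_n<\infty$.

### B. BESS Operation and Measurements

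The controller commands a change $u_n\in[-R_n,R_n]$. The true change differs from it by an unobserved metering error $w_n$. Write $[\,\cdot\,]_a^b$ for projection onto $[a,b]$. Then

$$
y_n=[e_n+u_n+w_n]_0^E,\qquad e_{n+1}=[y_n+x_n]_0^E. \tag{1}
$$

The regulation shortfall is $\phi_n=|y_n+x_n-e_{n+1}|\le\bar x$. Reaching a limit during the dead-band interval is not itself penalized.

At the start of each stage, the controller reads

$$
v_n=h(e_n/E)+\nu_n. \tag{2}
$$

**(A2)** The errors $w_n\sim N(0,\sigma^2)$ and $\nu_n\sim N(0,r^2)$, with $\sigma,r>0$, are mutually independent and independent of $(R_n)$ and $(x_n)$.

**(A3)** The curve $h:[0,1]\to\mathbb R$ is continuous and nondecreasing.

We extend $h$ by its endpoint values outside $[0,1]$. We call it *concave–convex* if, for some $m\in[0,1]$, it is concave on $[0,m]$ and convex on $[m,1]$. Concave, convex and linear curves are special cases.

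Stage $n$ has a *contact* if $y_n$ or $e_{n+1}$ belongs to $\{0,E\}$. After a contact, the controller is told $e_{n+1}$ and $\phi_n$ exactly. Recalibration by a full charge or discharge is therefore available to it.

## III. Problem Formulation

A policy chooses $u_n$ from $e_0$, the readings $v_0,\dots,v_n$, the budgets $R_0,\dots,R_n$, the earlier requests, the earlier contact reports and private randomness. Revealing $R_n$ in advance only strengthens our lower bounds. The policies that we construct do not need it in advance.

We use long-run averages in place of the discounted cost of [1]. The average shortfall of a policy is

$$
S(E)=\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb E\phi_n ,
$$

and $S^*(E)$ is its infimum over all policies.

The operating cost of a stage is the energy cost $c_e(u_n^+/\eta-\eta u_n^-)$ plus a penalty. The penalty is $c_p\phi_n/\eta$ at the full end and $c_p\eta\phi_n$ at the empty end. Let $H^*(E)$ be the least long-run average operating cost. With $c_0=c_e\mathbb ER_n/\eta$,

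$$
c_p\eta\,S^*(E)-c_0\le H^*(E)\le \frac{c_p}{\eta}S^*(E)+c_0. \tag{3}
$$

At high penalty rates, planning is therefore governed by the decay of $S^*(E)$. Throughout, $E$ grows while $h$ and the distributions in (A1) and (A2) stay fixed. All bounds are uniform in $e_0\in[0,E]$.

## IV. Optimal BESS Control

Let $\theta_+$ and $\theta_-$ be the positive roots of

$$
\mathbb E\exp\big(\theta(\pm x_n+w_n-R_n)\big)=1. \tag{4}
$$

Each root exists and is unique, because the left side is strictly convex, starts at 1 with negative slope, and tends to infinity. These are the Cramér–Lundberg exponents for drifting up or down against recharging at full power.

For a voltage $\pi\in[h(0),h(1)]$, define

$$
\Theta_\pm(\pi)=\int_0^1\min\left\{\theta_\pm,\ \frac{\big(\pm(h(s)-\pi)\big)^+}{\sigma r}\right\}ds. \tag{5}
$$

Both functions are continuous. The first is nonincreasing and vanishes at $h(1)$, while the second is nondecreasing and vanishes at $h(0)$. Hence some $\pi^*$ balances them, and we set

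$$
\Theta^*=\Theta_+(\pi^*)=\Theta_-(\pi^*)=\max_\pi\min\{\Theta_+(\pi),\Theta_-(\pi)\}. \tag{6}
$$

Note that $\Theta^*>0$ unless $h$ is constant. By monotone convergence, as $r\downarrow0$ it increases to

$$
\Theta_0=\sup_\pi\min\big\{\theta_+|\{h>\pi\}|,\ \theta_-|\{h<\pi\}|\big\}, \tag{7}
$$

where $|\cdot|$ denotes length in $[0,1]$.

The *voltage-target policy* keeps one register $z_n$. Choose $B=B(E)$ with $B\to\infty$ and $B/E\to0$, and choose any $A\in[0,B/8]$. Starting from $z_0=0$, set

$$
\begin{aligned}
u_n&=-\operatorname{sgn}(z_n)\min\{R_n,(|z_n|-A)^+\},\\
z_{n+1}&=\Big[z_n+u_n+x_n+\frac{\sigma}{r}(v_n-\pi)\Big]_{-B}^{B}.
\end{aligned}\tag{8}
$$

The BESS runs at full power until the register enters $[-A,A]$ or the dead-band interval ends. This is the range rule of [1], applied to an energy count that also accumulates the voltage error. The clipping at $\pm B$ prevents integrator windup.

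**Theorem 1.** *Assume (A1)–(A3). Put $\Theta^u=\Theta^*$ if $h$ is concave–convex, and $\Theta^u=\min\{2\Theta^*,\Theta_0\}$ otherwise. As $E\to\infty$,*

$$
e^{-\Theta^uE-o(E)}\le S^*(E)\le e^{-\Theta^*E+o(E)},
$$

*and policy (8) with target $\pi^*$ satisfies the upper bound. In particular, for concave–convex $h$,*

$$
\lim_{E\to\infty}-\frac1E\ln S^*(E)=\Theta^*.
$$

The two terms in (5) correspond to two ways of approaching a limit. The stored energy can drift openly against full recharging, at a cost of $\theta_\pm$ in log-probability per unit of energy. It can also drift unnoticed. A metering error $d$, together with a voltage error that hides a gap $k$, costs

$$
\frac{d^2}{2\sigma^2}+\frac{k^2}{2r^2}\ge \frac{k}{\sigma r}\,d,
$$

with equality at $d=\sigma k/r$. Formula (5) charges the cheaper of the two prices at each SoC.

The proof of Theorem 1 has three parts. The first is the performance of (8).

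**Proposition 1.** *Under (A1)–(A3), for every $\pi\in[h(0),h(1)]$, policy (8) satisfies*

$$
S(E)\le\exp\big(-E\min\{\Theta_+(\pi),\Theta_-(\pi)\}+o(E)\big).
$$

The proof is in Appendix A.

A general policy need not stay near one SoC. It may sweep through a range $[a,b]$ to expose a hidden offset. The largest scaled voltage gaps that an offset $D$ can then produce are

$$
\omega_+(D)=\max_{s\in[a,b]}\frac{h(s+D)-h(s)}{\sigma r},\qquad
\omega_-(D)=\max_{s\in[a,b]}\frac{h(s)-h(s-D)}{\sigma r}.
$$

Both are continuous and nondecreasing in $D$, and vanish at $D=0$. Define

$$
U_+(a,b)=\int_0^{1-b}\min\{\theta_+,\omega_+(D)\}\,dD,\qquad
U_-(a,b)=\int_0^{a}\min\{\theta_-,\omega_-(D)\}\,dD,
$$

$$
\bar\Theta=\sup_{0\le a\le b\le1}\min\{U_+(a,b),U_-(a,b)\}.
$$

**Proposition 2.** *Under (A1)–(A3), $S^*(E)\ge e^{-\bar\Theta E-o(E)}$.*

The proof, in Appendix B, takes a typical trajectory of an arbitrary policy and displaces the stored energy without changing any reading. The last part bounds what sweeping can gain.

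**Lemma 1.** $\bar\Theta\le\Theta^u$.

*Proof.* Fix $a\le b$. Since $h$ is nondecreasing,

$$
U_+(a,b)\le\int_b^1\min\Big\{\theta_+,\frac{h(s)-h(a)}{\sigma r}\Big\}ds\le\Theta_+(h(a)). \tag{9}
$$

In the same way, $U_-(a,b)\le\Theta_-(h(b))$.

We first compare with $\Theta_0$. If $h(a)=h(b)$, these inequalities give $\min\{U_+,U_-\}\le\Theta^*\le\Theta_0$. Otherwise take $\pi$ strictly between $h(a)$ and $h(b)$. Then

$$
U_+\le\theta_+(1-b)\le\theta_+|\{h>\pi\}|,\qquad U_-\le\theta_-a\le\theta_-|\{h<\pi\}|.
$$

Hence $\bar\Theta\le\Theta_0$.

We next compare with $\Theta^*$. If $h(a)\ge\pi^*$, then $U_+\le\Theta^*$. If $h(b)\le\pi^*$, then $U_-\le\Theta^*$. So assume $h(a)<\pi^*<h(b)$.

If $\pi^*-h(a)\le h(b)-\pi^*$, then $h(s)-h(a)\le2(h(s)-\pi^*)$ for $s\ge b$, and (9) gives $U_+\le2\Theta^*$. In the opposite case, $U_-\le2\Theta^*$. Thus $\bar\Theta\le2\Theta^*$.

Finally, let $h$ be concave–convex. It is then absolutely continuous, with $h'$ nonincreasing on $(0,m)$ and nondecreasing on $(m,1)$. The essential supremum $\lambda$ of $h'$ on $(a,b)$ is approached at an endpoint, so one of the following holds almost everywhere:

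1. On $(b,1)$, $h'$ is nondecreasing and at least $\lambda$.
2. On $(0,a)$, $h'$ is nonincreasing and at least $\lambda$.

In the first case, $h'(s+t)\le h'(b+t)$ for $s\in[a,b]$ and almost every $t\in(0,1-b)$. Integrating in $t$ shows that $s=b$ attains the maximum in $\omega_+(D)$. Therefore

$$
U_+=\Theta_+(h(b))\le\Theta_+(\pi^*)=\Theta^*.
$$

In the second case, $U_-=\Theta_-(h(a))\le\Theta^*$ by the same argument. ∎

*Proof of Theorem 1.* Proposition 1 with $\pi=\pi^*$ gives the upper bound. Proposition 2 and Lemma 1 give the lower bound. ∎

*Remark 1.* Policy (8) uses the OCV curve only through the number $\pi^*$, which can be found offline by bisection. It forms no SoC estimate and ignores contact reports. In contrast, Lemma 2 in Appendix B shows that a policy which recalibrates at a limit once in polynomially many stages has exponent zero.

*Remark 2.* If $e_n$ is observed exactly, the optimal exponent is

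$$
\Theta_{obs}=\frac{\theta_+\theta_-}{\theta_++\theta_-}.
$$

Indeed, such a controller can simulate readings with $h(s)=s$ and any $r>0$, and (7) equals $\Theta_{obs}$ for this curve. The converse follows from Lemma 2 and Step 1 of Appendix B, which remain valid under exact observation, because $\min\{\theta_+(1-s),\theta_-s\}\le\Theta_{obs}$ for all $s$.

When $h$ is constant, contacts are the only source of information and $\Theta^*=0$. The decay is then polynomial.

**Theorem 2.** *Assume (A1) and (A2), and let $h$ be constant. There are constants $K_1,K_2>0$ such that $K_1E^{-2}\le S^*(E)\le K_2E^{-2}$ for all large $E$.*

The proof is in Appendix C.

## V. Optimal BESS Planning

Let the capital cost per stage be $qE$, with $q>0$. The least total cost is

$$
C^*=\inf_{E>0}\{qE+H^*(E)\}.
$$

Let $E^*$ be any capacity whose total cost is within a fixed constant of $C^*$.

**Theorem 3.** *Assume (A1)–(A3), and let $c_p\to\infty$ with the other parameters fixed.*

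*(a) If $h$ is not constant, then*

$$
(1-o(1))\frac{\ln c_p}{\Theta^u}\le E^*\le(1+o(1))\frac{\ln c_p}{\Theta^*},
$$

*and $C^*/q$ obeys the same bounds. With a suitable capacity, policy (8) has total cost at most $(1+o(1))C^*$ if $h$ is concave–convex, and at most $(2+o(1))C^*$ otherwise.*

*(b) If $h$ is constant, then $E^*$ and $C^*$ are both of exact order $c_p^{1/3}$.*

*Proof.* By (3), we have

$$
qE^*+c_p\eta\,S^*(E^*)\le C^*+O(1). \tag{10}
$$

Also, Lemma 2 with $N=1$ gives $S^*(E)\ge\kappa\Pr(|w_0|\ge E/2)$. Hence $S^*$ is bounded away from zero on every bounded set of capacities.

(a) Fix $0<\varepsilon<\Theta^*$. At $E=\ln c_p/(\Theta^*-\varepsilon)$, policy (8) has $c_pS(E)\le1$ for large $c_p$. Its total cost is therefore at most $q\ln c_p/(\Theta^*-\varepsilon)+O(1)$. This bounds $C^*$ from above, and by (10) it also bounds $qE^*$.

By Theorem 1 and the bound for small capacities, there is $K>0$ with $S^*(E)\ge Ke^{-(\Theta^u+\varepsilon)E}$ for all $E>0$. Since (10) gives $c_pS^*(E^*)=O(\ln c_p)$,

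$$
E^*\ge\frac{\ln c_p-O(\ln\ln c_p)}{\Theta^u+\varepsilon}.
$$

By (10), the same lower bound holds for $C^*/q$. Now let $\varepsilon\downarrow0$.

(b) Taking $E=c_p^{1/3}$ in Theorem 2 gives $C^*=O(c_p^{1/3})$. Moreover, $S^*(E)\ge K(1+E)^{-2}$ for some $K>0$ and all $E>0$. The first term of (10) bounds $E^*$ above by a multiple of $c_p^{1/3}$, and the second bounds it below by such a multiple. The lower bound on $C^*$ follows from (10). ∎

## VI. Examples

### A. Poor Sensors

Suppose that $(h(1)-h(0))/(\sigma r)\le\min\{\theta_+,\theta_-\}$. The clipping in (5) is then inactive, and

$$
\pi^*=\int_0^1h(s)\,ds,\qquad \Theta^*=\frac1{2\sigma r}\int_0^1|h(s)-\pi^*|\,ds.
$$

The target is the mean voltage of the cell, and $\Theta^*$ is proportional to the mean absolute deviation of its OCV curve. A larger power rating does not raise $\Theta^*$. The two sensors matter only through the product $\sigma r$.

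### B. A Linear Curve

Let $h$ be linear, let $\theta_\pm=\theta$, and put $\Gamma=(h(1)-h(0))/(\sigma r)$. The optimal exponent is

$$
\Theta^*=\begin{cases}\Gamma/8,&\Gamma\le2\theta,\\[2pt] \theta/2-\theta^2/(2\Gamma),&\Gamma>2\theta.\end{cases}
$$

It approaches $\Theta_{obs}=\theta/2$ as the voltage sensor improves.

### C. A Voltage Plateau

Suppose that $h$ is constant on $[\alpha,1-\beta]$. Whatever its shape elsewhere, (7) gives

$$
\Theta^u\le\Theta_0\le\max\{\theta_-\alpha,\ \theta_+\beta\}.
$$

For example, take $\theta_\pm=\theta$ and a plateau from 10% to 90% SoC. No policy has an exponent above $\theta/10$, whereas $\Theta_{obs}=\theta/2$. As $c_p\to\infty$, the optimal capacity is therefore at least $5-o(1)$ times that for a known SoC.

This holds for every fixed $\sigma,r>0$, however small. The limit is not claimed to be uniform as $\sigma\to0$.

## VII. Conclusions

In our model, the fixed-target principle of [1] survives without an SoC measurement, with a voltage as the target. For concave–convex OCV curves, one register attains the best reliability exponent of any causal policy. That exponent ties the optimal capacity at high penalty rates to the frequency statistics, the power rating, the sensor errors and the cell chemistry.

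For other curves, we have determined the exponent only to within a factor of two, and its exact value remains open. Voltage hysteresis, persistent sensor bias and dependent excursions are outside the model.

## Appendix A: Proof of Proposition 1

We bound failures at the full end. The empty end follows by replacing $e$ with $E-e$ and $h(s)$ with $-h(1-s)$, and reversing the signs of $u,x,w,z,v$ and $\pi$.

Fix $0<\varepsilon<\theta_+/2$ and define

$$
G(s)=\frac{h(s)-\pi}{\sigma r},\qquad
p(s)=\max\big\{\varepsilon,\ \min\{\theta_+,G(s)\}-\varepsilon\big\},\qquad
\Phi(y)=\int_0^yp(t/E)\,dt.
$$

The function $p$ is nondecreasing and uniformly continuous on $\mathbb R$, with values in $[\varepsilon,\theta_+-\varepsilon]$. Also, $\Phi(E)\ge(\Theta_+(\pi)-\varepsilon)E$. Put

$$
V_n=\exp\Phi(e_n-z_n)+\exp\Phi(e_n-B/2).
$$

We will show that, for some $\gamma<1$ independent of $E$ and all large $E$,

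$$
\mathbb E[V_{n+1}\mid e_n,z_n]\le\gamma V_n+\exp(\varepsilon E+o(E)). \tag{11}
$$

Condition on $e_n=e$ and $z_n=z$, and drop the stage index.

**Case 1: $G(e/E)<2\varepsilon$.** Here $p=\varepsilon$ on $[0,e/E]$, so $\Phi(e)\le\varepsilon E$. Since $|u|\le B$, we have $e_{n+1}\le e+B+|w|+\bar x$. Hence

$$
V_{n+1}\le2\exp\big(\varepsilon E+\theta_+(2B+|w|+\bar x)\big),
$$

which gives (11).

**Case 2: $G(e/E)\ge2\varepsilon$.** Write $G$ and $p$ for their values at $e/E$, so that $\varepsilon\le p\le G-\varepsilon$. The unclipped updates are

$$
\hat e=e+u+w+x,\qquad \hat z=z+u+x+\frac\sigma r(v-\pi).
$$

We have $e_{n+1}\le\max\{\hat e,\bar x\}$ and $z_{n+1}\ge\min\{\hat z,B\}$. Using $z_{n+1}\ge-B$ and $\Phi'\ge\varepsilon$, we obtain

$$
V_{n+1}\le\exp\Phi(\hat e-\hat z)+\big(1+\exp(-\varepsilon B/2)\big)\exp\Phi(\hat e-B/2)+2\exp\Phi(\bar x+B). \tag{12}
$$

The last term is $\exp(o(E))$.

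For the other terms we linearize $\Phi$. Suppose that $|y-e|\le B$ and $|\Delta|\le Z$, where $Z=K+|w|+\sigma|\nu|/r$ for a constant $K$. If $\mu_p$ is the modulus of continuity of $p$, then

$$
|\Phi(y+\Delta)-\Phi(y)-p\Delta|\le Z\,\mu_p\big((B+Z)/E\big).
$$

Since $Z$ has all exponential moments, dominated convergence gives

$$
\mathbb E\exp\Phi(y+\Delta)\le\big(\mathbb E\exp(p\Delta)+o(1)\big)\exp\Phi(y), \tag{13}
$$

uniformly in the state.

*First term of (12).* We have $\hat e-\hat z=e-z+\Delta$, with $\Delta=w-\sigma\nu/r-\sigma^2G$. This increment is Gaussian with variance $2\sigma^2$, so

$$
\mathbb E\exp(p\Delta)=\exp\big(-\sigma^2p(G-p)\big)\le\exp(-\sigma^2\varepsilon^2).
$$

By (13), the expectation of the first term is at most $(\exp(-\sigma^2\varepsilon^2)+o(1))\exp\Phi(e-z)$.

*Second term of (12).* By (4), there are constants $\bar R<\infty$ and $\gamma_1<1$ such that

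$$
\mathbb E\exp\big(t(x+w-\min\{R,\bar R\})\big)\le\gamma_1\quad\text{for all }t\in[\varepsilon,\theta_+-\varepsilon].
$$

Indeed, dominated convergence gives this at the two endpoints, and convexity gives it between them.

If $z\ge B/4$, then $u\le-\min\{R,B/8\}\le-\min\{R,\bar R\}$ for large $E$. By (13),

$$
\mathbb E\exp\Phi(\hat e-B/2)\le(\gamma_1+o(1))\exp\Phi(e-B/2).
$$

If $z<B/4$, then $z+u<B/4$, because $z+u$ lies between $0$ and $z$. Thus $\hat e-B/2\le e-z-B/4+w+x$, and

$$
\mathbb E\exp\Phi(\hat e-B/2)\le O\big(\exp(-\varepsilon B/4)\big)\exp\Phi(e-z).
$$

Since $B\to\infty$, these estimates prove (11) for any $\gamma$ with $\max\{\exp(-\sigma^2\varepsilon^2),\gamma_1\}<\gamma<1$.

Iterating (11) gives $\limsup_n\mathbb EV_n\le\exp(\varepsilon E+o(E))$. A failure at the full end implies $e_{n+1}=E$, and hence $V_{n+1}\ge\exp\Phi(E-B/2)$. By Markov's inequality, the limit superior of its probability is at most

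$$
\exp\big(-(\Theta_+(\pi)-2\varepsilon)E+o(E)\big).
$$

Each shortfall is at most $\bar x$, and $\varepsilon$ is arbitrary. ∎

## Appendix B: Proof of Proposition 2

The *free system* is

$$
e_{n+1}=e_n+u_n+w_n+x_n,
$$

with readings (2) and a fixed $e_0\in[0,E]$. Its control $u_n\in[-R_n,R_n]$ is any deterministic measurable function of the readings and budgets up to stage $n$ and the requests before stage $n$. We say that it *exits by time $N$* if $e_n\notin(0,E)$ for some $1\le n\le N$.

**Lemma 2.** *There is $\kappa>0$, independent of $E$, such that the average shortfall of any policy is at least $\kappa$ times its long-run contact frequency. Consequently, if every free system exits by time $N$ with probability at least $P$, then $S^*(E)\ge\kappa P/N$.*

*Proof.* Let $m_0=\min\{\mathbb Ex_n^+,\mathbb Ex_n^-\}>0$ and $m_1=\Pr(w_n\ge R_n)>0$. Since $x_n$ is independent of $y_n$,

$$
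\mathbb E\phi_n\ge m_0\Pr(y_n\in\{0,E\}).
$$

If $e_{n+1}=E$ and $w_{n+1}\ge R_{n+1}$, then $y_{n+1}=E$. The empty end is symmetric. Therefore

$$
\Pr(\text{contact in stage }n)\le\frac{\mathbb E\phi_n}{m_0}+\frac{\mathbb E\phi_{n+1}}{m_0m_1},
$$

and we may take $\kappa=m_0m_1/2$.

Now divide time into blocks of $N$ stages. Condition on everything before a block and on the policy's private randomness. Until its first contact in the block, the BESS coincides with a free system. An exit of that system forces a contact, so each block contains a contact with probability at least $P$. ∎

Fix an integer $J\ge2$ and put $\varepsilon=1/J$. We bound the exit probability of an arbitrary free system. Constants below depend only on $\varepsilon$ and the model.

**Step 1: Open drift.** Let $\rho\in[0,2]$. For every policy and time $t$,

$$
e_{t+n}-e_t\ge X_n:=\sum_{i=t}^{t+n-1}(x_i+w_i-R_i),
$$

and $X_n$ is independent of the stages before $t$.

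By (4), $\exp(\theta_+X_n)$ is a probability density. Under the corresponding tilted law, the increments are i.i.d. with a finite mean $\mu>0$. Take $n=\lceil(\rho+\varepsilon)E/\mu\rceil=O(E)$. By the weak law of large numbers, the event $\rho E\le X_n\le(\rho+2\varepsilon)E$ has tilted probability at least $1/2$ for large $E$, uniformly in $\rho$. Hence

$$
\Pr(e_{t+n}-e_t\ge\rho E\mid\text{stages before }t)\ge\tfrac12\exp\big(-\theta_+(\rho+2\varepsilon)E\big). \tag{14}
$$

The same bound holds for downward drift, with $\theta_-$.

**Step 2: A range that the policy revisits.** Put $L=\lceil E/(\sigma^2\varepsilon)\rceil$ and $T=(J+1)L$. If the system exits by time $T$ with probability at least $1/2$, no further estimate is needed. Assume otherwise.

Consider a trajectory that does not exit by time $T$. For $j=0,\dots,J+1$, let $\mathcal K_j$ be the smallest interval with endpoints in $\varepsilon\mathbb Z$ that contains $e_n/E$ for all $jL\le n\le T$. These $J+2$ intervals are nested and have only $J+1$ possible lengths. Thus $\mathcal K_j=\mathcal K_{j+1}=[a,b]$ for some $j$.

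By minimality of $\mathcal K_{j+1}$, the SoC comes within $\varepsilon$ of each of $a$ and $b$ during $[(j+1)L,T]$. In the $L$ stages before each such visit, it lies in $\mathcal K_j=[a,b]$. Moreover, at least one of $U_\pm(a,b)$ is at most $\bar\Theta$.

The trajectory therefore belongs to an event

$$
\mathcal A=\{e_n/E\in[a,b]\text{ for }t-L\le n\le t,\ \ e_t/E\ge b-\varepsilon\}
$$

with $U_+(a,b)\le\bar\Theta$ and $L\le t\le T$, or to the mirror event with $U_-(a,b)\le\bar\Theta$. There are at most $2(J+1)^2T$ such events. One of them, with deterministic $a,b,t$, thus has probability at least $K/E$ for a constant $K>0$. By symmetry, suppose that it is $\mathcal A$.

**Step 3: Hidden drift.** We compare the trajectory with a shifted copy, a device used for estimation bounds in [15]. Let $D_0$ be the largest $D\in[0,1-b]$ with $\omega_+(D)\le\theta_+$. Then

$$
U_+(a,b)=\int_0^{D_0}\omega_+(D)\,dD+\theta_+(1-b-D_0). \tag{15}
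$$

Starting from zero, iterate $d\mapsto d+\sigma^2(\omega_+(d/E)+\varepsilon)$ until the value first reaches or exceeds $D_0E$. This takes $\ell\le L$ steps. Call the iterates $d_{t-\ell},\dots,d_t$, and set $d_n=0$ for $n<t-\ell$. The offsets are deterministic, $d_0=0$, and the increments $\Delta_n=d_{n+1}-d_n$ are bounded by a constant.

Let $f_\tau$ be the $N(0,\tau^2)$ density. Given all budgets and requests, $(e_1,\dots,e_t,v_0,\dots,v_{t-1})$ has density

$$
\prod_{n<t}f_r\big(v_n-h(e_n/E)\big)\,f_\sigma(e_{n+1}-e_n-u_n-x_n).
$$

Translate each $e_n$ by $d_n$ and keep the readings fixed. This map has Jacobian one, and it leaves every $u_n$ unchanged. It sends $\mathcal A$ into $\{e_t\ge(b+D_0-\varepsilon)E\}$. Comparing the densities gives

$$
\Pr\big(e_t\ge(b+D_0-\varepsilon)E\big)\ge\mathbb E\big[\mathbf 1_{\mathcal A}\exp(-M-Q)\big], \tag{16}
$$

where, with $k_n=h((e_n+d_n)/E)-h(e_n/E)$,

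$$
M=\sum_{n=t-\ell}^{t-1}\Big(\frac{w_n\Delta_n}{\sigma^2}-\frac{\nu_nk_n}{r^2}\Big),\qquad
Q=\sum_{n=t-\ell}^{t-1}\Big(\frac{\Delta_n^2}{2\sigma^2}+\frac{k_n^2}{2r^2}\Big).
$$

The variable $k_n$ is bounded and is determined before $\nu_n$ is drawn. Thus $M$ is a sum of $O(E)$ conditionally Gaussian martingale differences with bounded variances. The Chernoff bound gives $\Pr(M>\varepsilon E)\le\exp(-K'E)$ for some $K'>0$. This is negligible compared with $\Pr(\mathcal A)\ge K/E$.

On $\mathcal A$ we have $0\le k_n\le\sigma r\,\omega_+(d_n/E)$, so $k_n/r\le\Delta_n/\sigma$. Since $\omega_+$ is nondecreasing,

$$
Q\le\sum_n\frac{\Delta_n^2}{\sigma^2}
=\sum_n\big(\omega_+(d_n/E)+\varepsilon\big)\Delta_n
\le E\int_0^{D_0}\omega_+(D)\,dD+\varepsilon E+O(1).
$$

The $O(1)$ term covers the last step. The right side of (16) is therefore at least

$$
\exp\Big(-E\int_0^{D_0}\omega_+(D)\,dD-2\varepsilon E-O(\ln E)\Big).
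$$

**Step 4: Combining the drifts.** Apply (14) at time $t$ with $\rho=1-b-D_0+\varepsilon$. By (15), the free system exits within $O(E)$ stages with probability at least

$$
\exp\Big(-\big(\bar\Theta+2\varepsilon+3\varepsilon\max\{\theta_+,\theta_-\}\big)E-O(\ln E)\Big).
$$

The bound is uniform over initial states and policies. Apply Lemma 2, let $E\to\infty$, and then let $J\to\infty$. ∎

## Appendix C: Proof of Theorem 2

*Lower bound.* When $h$ is constant, the controls and requests of a free system are jointly independent of $(w_n)$. Take $N=\lceil E^2/\sigma^2\rceil$. Conditionally on those controls and requests, $e_N$ is Gaussian with standard deviation at least $E$. It therefore lies in $(0,E)$ with probability below $1/2$. Lemma 2 gives $S^*(E)\ge\kappa/(2N)$.

*Upper bound.* Choose $\bar R$ so that $R'_n=\min\{R_n,\bar R\}$ has mean greater than $|\mathbb Ex_n|$. Keep a counter $z_n$, and reset it to $e_n-E/2$ initially and after each contact. Between contacts, use

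$$
u_n=-\operatorname{sgn}(z_n)\min\{R'_n,|z_n|\},\qquad z_{n+1}=z_n+u_n+x_n.
$$

Count time from a reset, and suppose by symmetry that $0\le z_0\le E/2$. Run the system without clipping or further resets. Then $e_n=E/2+z_n+W_n$, where $W_n=\sum_{i<n}w_i$. The counter satisfies

$$
\min\{z_n+R'_n,0\}+x_n\le z_{n+1}\le\max\{z_n-R'_n,0\}+x_n.
$$

Define

$$
X_n^\pm=\sum_{i<n}\big(\pm(x_i+w_i)-R'_i\big),\qquad
Y_n^\pm=\bar x+\max_{j<n}\sum_{j<i<n}(\pm x_i-R'_i).
$$

Induction on the counter inequalities gives, for $n\ge1$,

$$
\min\Big\{\frac E2-X_n^-,\ \frac E2-Y_n^-+W_n\Big\}\le e_n\le\max\Big\{E+X_n^+,\ \frac E2+Y_n^++W_n\Big\}. \tag{17}
$$

Each walk $X^\pm$ has negative drift and steps that are unbounded below. There is therefore $p_0>0$ such that each, taken separately, stays below $-\bar x$ for all $n\ge1$ with probability at least $p_0$. Put $N=\lfloor p_0E^2/(256\sigma^2)\rfloor$. We use three further facts.

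- Kolmogorov's inequality gives $\Pr(\max_{n\le N}|W_n|>E/8)\le p_0/4$.
- The variables $Y_n^\pm$ have exponential tails uniformly in $n$, being maxima of walks with bounded steps and negative drift. Hence $\Pr(\max_{n\le N}Y_n^\pm>E/8)=o(1)$.
- The supremum of $X^-$ is finite almost surely, so $\Pr(\sup_nX_n^->E/4)=o(1)$.

By (17), for large $E$, we have $\bar x<e_n<E-\bar x$ for all $1\le n\le N$ with probability at least $p_0/2$. On this event, $y_n=e_{n+1}-x_n$ also lies in $(0,E)$ for $n<N$. The real system then has no contact in these $N$ stages.

The contact-free stretches that follow distinct contacts are disjoint. If $\mathcal N$ is the number of contacts in the first $N'$ stages, it follows that

$$
\frac{p_0}{2}\,N\,\mathbb E\mathcal N\le N'+N.
$$

The long-run contact frequency is thus at most $2/(p_0N)$. A shortfall requires a contact and is at most $\bar x$, so $S^*(E)\le2\bar x/(p_0N)=O(E^{-2})$. ∎

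## References

[1] Y. J. Zhang, C. Zhao, W. Tang, and S. H. Low, "Profit-maximizing planning and control of battery energy storage systems for primary frequency control," arXiv:1604.00952, 2016.

[2] A. Oudalov, D. Chartouni, and C. Ohler, "Optimizing a battery energy storage system for primary frequency control," *IEEE Trans. Power Syst.*, vol. 22, 2007.

[3] D. Zhu and Y. J. Zhang, "Optimal coordinated control of multiple battery energy storage systems for primary frequency regulation," *IEEE Trans. Power Syst.*, vol. 34, 2019.

[4] Y. Shi, B. Xu, Y. Tan, D. Kirschen, and B. Zhang, "Optimal battery control under cycle aging mechanisms in pay for performance settings," arXiv:1709.05715, 2017.

[5] J. Engels, B. Claessens, and G. Deconinck, "Techno-economic analysis and optimal control of battery storage for frequency control services, applied to the German market," arXiv:1903.04251, 2019.

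[6] A. Gokhale and S. Bhela, "Degradation-aware participation of battery storage in frequency regulation markets," arXiv:2611.12555, 2026.

[7] V. Deulkar, J. Nair, and A. A. Kulkarni, "Sizing storage for reliable renewable integration: A large deviations approach," arXiv:1904.04771, 2019.

[8] C. E. Koksal, R. A. Barry, and A. Sel, "A theory of probabilistic power provisioning for data centers with distributed energy storage," arXiv:2608.12993, 2026.

[9] G. L. Plett, "Extended Kalman filtering for battery management systems of LiPB-based HEV battery packs: Part 3. State and parameter estimation," *J. Power Sources*, vol. 134, 2004.

[10] A. Bensoussan, M. Çakanyıldırım, and S. P. Sethi, "Partially observed inventory systems: The case of zero-balance walk," *SIAM J. Control Optim.*, vol. 46, 2007.

[11] M. R. James, J. S. Baras, and R. J. Elliott, "Risk-sensitive control and dynamic games for partially observed discrete-time nonlinear systems," *IEEE Trans. Autom. Control*, vol. 39, 1994.

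[12] P. Dupuis and H. J. Kushner, "Minimizing escape probabilities: A large deviations approach," *SIAM J. Control Optim.*, vol. 27, 1989.

[13] J. Picard, "Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio," *SIAM J. Appl. Math.*, vol. 46, 1986.

[14] É. Pardoux and O. Zeitouni, "Quenched large deviations for one dimensional nonlinear filtering," *SIAM J. Control Optim.*, vol. 43, 2004.

[15] B. Z. Bobrovsky and M. Zakai, "A lower bound on the estimation error for certain diffusion processes," *IEEE Trans. Inf. Theory*, vol. 22, 1976.
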